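\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\CFOF}{\mathrm{CFOF}}
\newcommand{\DFOF}{\mathrm{DFOF}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{DFOF: An Outlier Score with Dimension Free Regret\\ on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an outlier score, the Dimension Free Outlier Factor (DFOF), whose quality does not degrade with the dimension, whatever the distribution of the data. Quality is measured by regret: the amount by which the score of a point, on the scale of a negative log-density, exceeds its negative log-likelihood under a competing model. Fix a family of models whose negative log-likelihood is well conditioned in its $N$ parameters. Examples are location families, independent categorical attributes, Gaussians with unknown covariance, and high-temperature Ising models. From samples of an arbitrary distribution we compute in polynomial time a single score whose regret against each member of the family is bounded independently of the dimension, outside any prescribed fraction of the data. If the family is smooth on all of $\R^N$, then in time $N^{O(k)}$ the regret exceeds $u$ with probability $O(k/u)^k$, up to sampling error. We prove that statistical query algorithms need complexity $N^{\Omega(k)}$ for such a tail. As a consequence, on any distribution of polynomially bounded range, the expected log-likelihood of the best mixture of $m$ unit-covariance Gaussians can be matched in polynomial time up to an additive $O(m^{c})$, for any fixed $c>0$ and in every dimension. By contrast, the concentration free score CFOF has regret linear in the dimension on independent non-Gaussian coordinates.
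\end{abstract}

\noindent\textbf{Keywords:} outlier detection, curse of dimensionality, concentration of scores, density estimation, convex relaxation.

\section{Introduction}

Unsupervised outlier detection gives each object a score and reports the objects whose scores are largest. High dimension makes this difficult. Distances become nearly equal \cite{Beyer}, a few hubs dominate the neighbor lists \cite{Hubs}, and scores lose both contrast and meaning \cite{Zimek}. Angiulli \cite{CFOF} responded with the Concentration Free Outlier Factor (CFOF), a reverse nearest neighbor score. He showed that its values remain spread out in the high-dimensional limit when the coordinates are independent.

Behind that work lies a broader question. \emph{Is there an efficiently computable outlier score whose quality does not degrade with the dimension, on arbitrary data?} The analysis of CFOF leaves it open for two reasons. Real attributes are dependent, clustered and contaminated. Also, absence of concentration does not show that a score ranks points well: replacing a score without ties by its ranks removes concentration and reports the same outliers.

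A standard criterion of quality asks that the score accept much of the data within little volume \cite{ScottNowak,MV}. We use a pointwise form of it. A score $s$ is \emph{calibrated} if $\int e^{-s}\le1$, so that $\{s\le t\}$ has volume at most $e^t$. An arbitrary density cannot be learned from polynomially many samples, so we compare $s$ with the ideal scores $-\log p_\theta$ of a family of models. The \emph{regret} at $x$ is $s(x)+\log p_\theta(x)$. The family is only a benchmark, and no part of the data has to follow it. In dimension $d$ log-likelihoods are of order $d$, and we want regret of order one.

If computation and sampling are ignored, this is known to be possible. The mixture $q$ of the $p_\theta$ that maximizes $\E\log q$ satisfies $\E[p_\theta/q]\le1$ for every $\theta$ \cite{BellCover,Lindsay}. Hence the regret of $-\log q$ exceeds $u$ with probability at most $e^{-u}$.

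Known polynomial-time results are of two kinds. List-decodable estimators \cite{CSV,KSS,DKS18,DHPT} have dimension free error, but they assume that the inliers obey moment bounds. Without such assumptions, the known losses grow polynomially with the dimension. The closest work is that of Gao, Shan, Srinivas and Vijayaraghavan. They compete with the best Euclidean ball up to an additive $d^{1/2+o(1)}$ in log-volume \cite{GaoBall}. Against ellipsoids of axis ratio $\beta$ they lose $O(\eta d\log(2\beta))$, and multiply the missed mass by $O(1/\eta)$ \cite{GaoEll}. Similarly, finding the most likely Gaussian mixture for arbitrary data is NP-hard \cite{Tosh}, and constant-factor clustering \cite{AroraKannan} leaves a loss of order $d$ in log-likelihood.

\smallskip
Our main result, Theorem~\ref{th:main}, removes both the assumptions on the inliers and the dependence on the dimension. For every well-conditioned family, and every data distribution $\D$, we compute in polynomial time one calibrated score $s$ such that
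\[
 \D\{x: s(x)>-\log p_\theta(x)+u\}\le\psi(u)+\varepsilon
 \qquad\text{for all $\theta$ and all $u\ge2$}.
\]
Here $\varepsilon$ is a prescribed sampling error and $\psi(u)=O(\log u/u)$. When the family is smooth on its whole parameter space $\R^N$, time $N^{O(k)}$ gives $\psi(u)=O(k/u)^k$. The constants depend only on the condition number of the family. The range of the data enters only the cost, through its logarithm.

The theorem has two consequences for clustered data. Inside any cluster that does follow one of the models, $s$ agrees with the true negative log-density up to $O(1)$, whatever the remaining data are (Theorem~\ref{th:cluster}). On arbitrary data, $s$ matches the expected log-likelihood of every mixture of $m$ globally smooth models up to $O(km^{1/k})$ (Theorem~\ref{th:mix}). We also prove two negative results. In the statistical query model, the exponent of the cost must grow linearly in $k$ (Theorem~\ref{th:sq}). And no recalibration gives CFOF a regret $o(d)$, even on independent coordinates (Theorem~\ref{th:cfof}).

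\smallskip
The algorithm starts from two ideas of Charikar, Steinhardt and Valiant \cite{CSV}: give each point its own parameter inside a common ellipsoid of small trace, and repeatedly halve the search radius. Higher-degree versions appear in \cite{KSS}, and the use of Talagrand's comparison theorem to control them comes from \cite{DHPT}. In those works the moment bounds are what allows the radius to shrink. On arbitrary data it may fail to shrink. Our new step shows that such a failure gives most of the affected points a surplus of likelihood, and that the surplus exceeds the cost of describing their parameters. Those points can then be scored well although the competing parameter is never located.

Section~\ref{sec:def} defines the score and relates regret to concentration. Section~\ref{sec:prop} states the main theorem and proves its consequences and the lower bound. Section~\ref{sec:alg} presents the algorithm and proves the main theorem. Section~\ref{sec:end} concludes.

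\section{The Dimension Free Outlier Factor}\label{sec:def}

We first give the form of the score (Section~\ref{sec:form}), and then show that small regret is a different requirement from absence of concentration (Section~\ref{sec:cfof}).

\subsection{Definition}\label{sec:form}

Objects lie in a $\sigma$-finite measure space $(\mathcal X,\lambda)$, such as $\R^d$ with volume or a finite set with counting measure. A \emph{model} is a family of probability densities $p_\theta(x)=e^{-f_x(\theta)}$ with respect to $\lambda$, indexed by $\theta\in\Theta$.

\begin{definition}[Calibration and regret]
A measurable score $s$ is \emph{calibrated} if $\int e^{-s}\,d\lambda\le1$. Its \emph{regret} at $x$ against $\theta$ is $s(x)-f_x(\theta)$.
\end{definition}

For a nonempty set $Z\subseteq\Theta$, put
\[
 f_x(Z)=\inf_{z\in Z}f_x(z),\qquad \comp(Z)=\log\int e^{-f_x(Z)}\,d\lambda(x).
\]
The second quantity is Shtarkov's complexity \cite{Shtarkov}. It is the price of letting every object choose its favorite parameter in $Z$.

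\begin{definition}[DFOF score]
Given convex sets $Z_1,\dots,Z_q\subseteq\Theta$ and penalties $b_1,\dots,b_q$, the associated score is
\[
 \DFOF(x)=\min_{1\le l\le q}\{f_x(Z_l)+b_l\}.
\]
Its \emph{weight} is $\sum_l e^{\comp(Z_l)-b_l}$.
\end{definition}

A score of weight at most one is calibrated, because a maximum is at most a sum. When $f_x$ is convex, evaluating the score takes $q$ convex minimizations. The sets and penalties will be learned from the data.

\subsection{Relationship with the concentration of scores}\label{sec:cfof}

For a distribution $\D$ on $\R^d$, let $\rho(y,x)=\D\{z:\|z-y\|\le\|x-y\|\}$ be the rank of $x$ as seen from $y$. The large-sample form of the score of \cite{CFOF}, with parameter $\varrho\in(0,1)$, is
\[
 \CFOF(x)=\min\{r:\Pr\nolimits_{Y\sim\D}[\rho(Y,x)\le r]\ge\varrho\}.
\]

\begin{theorem}\label{th:cfof}
Let $\varphi$ be a density on $\R$ with mean $0$, variance $1$, finite fourth moment and finite entropy $H$. Let $\D$ have density $p=\varphi^{\otimes d}$ and let $X\sim\D$. Fix $\varrho$, and for each $d$ let $s$ be a calibrated score that is a nondecreasing function of $\CFOF$. Then, for every $\eta>0$, with probability tending to one,
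\[
 s(X)+\log p(X)\ge\big(\tfrac12\log(2\pi e)-H-\eta\big)\,d .
\]
\end{theorem}

\begin{proof}
Let $X,Y,Z$ be independent with law $\D$. The rank $\rho(Y,X)$ is uniform on $[0,1]$, so $\varrho\Pr[\CFOF(X)\le r]\le r$. Thus $\CFOF(X)>d^{-1/2}$ with probability tending to one.

Fix $\delta\in(0,1)$ and let $\|x\|^2\le(1-\delta)d$. The variable
\[
 \|Z-Y\|^2-\|x-Y\|^2=\|Z\|^2-\|x\|^2-2\ip{Z-x}{Y}
\]
has mean at least $\delta d$ and variance $O(d)$. Chebyshev's inequality gives $\E\rho(Y,x)=O(1/d)$, uniformly in $x$. By Markov's inequality, $\CFOF\le d^{-1/2}$ on this whole ball once $d$ is large.

With probability tending to one we therefore have $s\le s(X)$ on the ball. Calibration then forces $s(X)$ to be at least its log-volume, which is $\frac d2\log(2\pi e(1-\delta))-o(d)$. Finally, $-\log p(X)/d\to H$ in probability. Take $\delta$ small.
\end{proof}

The number $\frac12\log(2\pi e)-H$ is positive unless $\varphi$ is Gaussian. So, on the data for which CFOF was shown not to concentrate, the regions that it accepts can be exponentially larger than necessary.

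\section{Dimension free property of DFOF}\label{sec:prop}

Section~\ref{sec:prelim} describes the admissible models. Section~\ref{sec:main} states the regret bound, Section~\ref{sec:clusters} applies it to clustered data, and Section~\ref{sec:sq} gives the lower bound.

\subsection{Preliminaries}\label{sec:prelim}

The letter $C$ denotes absolute constants, and $C_\kappa$ denotes constants bounded by a polynomial in $\kappa$. Both may change from line to line. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\op$.

\begin{definition}[Conditioned model]\label{def:model}
Let $\kappa\ge1$ and $N\ge2$. Let $\Theta\subset\R^N$ be compact and convex, with $0\in\Theta$. Let $A$ be a linear map from $\R^N$ to symmetric matrices of order polynomial in $N$, such that
\begin{equation}\label{eq:A}
 \|Ah\|_F^2\le\kappa\|h\|^2\quad(h\in\R^N),\qquad
 \|A(\theta-\theta')\|_\op\le1\quad(\theta,\theta'\in\Theta).
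\end{equation}
Put $\Theta^+=\Theta+\{h:\|Ah\|_\op\le1/\kappa\}$. The model is \emph{$\kappa$-conditioned} if $p_\theta$ is a density for every $\theta\in\Theta^+$, each $f_x$ is differentiable, and for all $x$ and all $\theta\in\Theta$,
\begin{align}
 f_x(\theta')&\ge f_x(\theta)+\ip{\nabla f_x(\theta)}{\theta'-\theta}+\tfrac12\|\theta'-\theta\|^2
 &&(\theta'\in\Theta),\label{eq:convex}\\
 f_x(\theta')&\le f_x(\theta)+\ip{\nabla f_x(\theta)}{\theta'-\theta}+\tfrac\kappa2\|\theta'-\theta\|^2
 &&(\theta'\in\Theta^+).\label{eq:smooth}
\end{align}
It is \emph{globally smooth} if this holds with $A=0$, so that $\Theta^+=\R^N$.
\end{definition}

The map $A$ accommodates matrix parameters, for which smoothness holds only while the spectrum stays in a certain range. In an exponential family, the Hessian of $f_x$ is the covariance of the sufficient statistic under $p_\theta$. In each of the following examples, after rescaling $\theta$ by a constant, $\kappa$ does not depend on $d$.

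\begin{enumerate}
\item \emph{Location families.} Let $p_\theta(x)=e^{-V(x-\theta)}$ on $\R^d$, with $I\preceq\nabla^2V\preceq\kappa I$. This model is globally smooth. The family $\mathcal N(\theta,I)$ has $\kappa=1$.

\item \emph{Independent categorical attributes.} Each of $d$ attributes has boundedly many values and its own unknown distribution, with log-odds in a bounded interval. The Hessian is block diagonal. It is bounded above everywhere and bounded below on $\Theta$, so the model is globally smooth.

\item \emph{Gaussians with unknown covariance.} Let $p_\theta=\mathcal N(0,M^{-1})$ with $I\preceq M\preceq\beta I$. The Hessian in $M$ is $H\mapsto\frac12\tr(M^{-1}HM^{-1}H)$. One can take $\theta=(M-I)/(\sqrt2\beta)$, $A\theta=\sqrt2\,\theta$ and $\kappa=4\beta^2$.

\item \emph{Ising models with unknown graph.} Let $p_J(x)\propto e^{x^\top Jx/2}$ on $\{-1,1\}^d$, where $J$ is symmetric with zero diagonal and $\max_i\sum_j|J_{ij}|\le1/4$. Take $\theta$ proportional to $J$, $A\theta=J$ and $\kappa\ge12$, so that $\|J\|_\op\le1/3$ on $\Theta^+$. There, every function $F$ satisfies $\operatorname{Var}F\le3\sum_i\E\operatorname{Var}(F\mid x_{-i})$ \cite{EKZ}. Applying this first to linear and then to quadratic functions gives $\operatorname{Var}(x^\top Hx/2)\le9\|H\|_F^2$ for symmetric $H$ with zero diagonal. The reverse bound $\operatorname{Var}(x^\top Hx)\ge c\|H\|_F^2$, with $c>0$ absolute, holds on $\Theta$ by \cite{DKSS}.
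\end{enumerate}

The algorithm is given $A$, a separation oracle for $\Theta$, and the values and gradients of $f_x$ on $\Theta$. Each call counts as one step. (In the last example, values and gradients have to be estimated by sampling.) Its only nontrivial operations are bounded convex programs, which the ellipsoid method solves in polynomial time \cite{GLS}. As is customary, we treat their solutions as exact. Finite precision affects only the constants.

\subsection{The regret of the DFOF score}\label{sec:main}

\begin{theorem}\label{th:main}
Consider a $\kappa$-conditioned model and any distribution $\D$ on $\mathcal X$. Let $R\ge2$ be such that $\|\theta\|\le R$ and $\|\nabla f_x(\theta)\|\le R$ for all $\theta\in\Theta$ and $\D$-almost all $x$. Let $\varepsilon,\delta\in(0,1)$, and let $k\ge1$ be an integer, with $k=1$ unless the model is globally smooth. Put
\[
 \psi(u)=\begin{cases}(C\kappa^2k/u)^k&\text{if the model is globally smooth,}\\[2pt]
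 C_\kappa(\log u)/u&\text{otherwise.}\end{cases}
\]
There is an algorithm that takes independent samples of $\D$ and returns a calibrated DFOF score $s$, with $s(x)\le f_x(0)+1$, such that with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
 \D\{x:s(x)>f_x(\theta)+u\}\le\psi(u)+\varepsilon
 \qquad\text{for all }\theta\in\Theta\text{ and }u\ge2 .
\end{equation}
The sample size, the running time and the time needed to evaluate $s$ are polynomial in $N^k$, $\kappa$, $\log R$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{theorem}

The proof occupies Section~\ref{sec:alg}. Unbounded data can be conditioned on a ball of probability $1-\varepsilon$, which adds $\varepsilon$ to \eqref{eq:main}.

For globally smooth models, quasi-polynomial time gives an exponential tail. Let $s_j$ be the score obtained with $k=j$, for $j\le k_0=\lceil\log(1/\varepsilon)\rceil$. Then $\min_j(s_j+j)$ is calibrated. Put $B=eC\kappa^2+1$ and apply \eqref{eq:main} to $s_j$ with $j=\min\{k_0,\lfloor u/B\rfloor\}$. This shows that the regret of the combined score exceeds $u$ with probability at most $e^{1-u/B}+2\varepsilon$.

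In terms of volume, the single region $\{s\le t+u\}$ has measure at most $e^{t+u}$. For every $\theta$, it misses at most $\psi(u)+\varepsilon$ of the data in $\{x:f_x(\theta)\le t\}$. For $\mathcal N(\theta,I)$ and $t=\frac d2\log(2\pi e)$, these level sets are the balls of radius $\sqrt d$, whose volume is of order $e^t/\sqrt d$. Thus, at fixed coverage slack, the simplest instance of the theorem already has volume ratio $O(\sqrt d)$, compared with $\exp(d^{1/2+o(1)})$ in \cite{GaoBall}. The region found there is an ellipsoid, while ours need not be.

\subsection{Behavior on clustered data}\label{sec:clusters}

Regret is a one-sided notion. Wherever the data do follow a model, calibration supplies the other side.

\begin{theorem}\label{th:cluster}
Let $\D=\alpha p_\theta+(1-\alpha)\D'$, where $\alpha\in(0,1]$, $\theta\in\Theta$ and $\D'$ is arbitrary. Let $s$ be calibrated and satisfy \eqref{eq:main}. If $X$ has density $p_\theta$, then for all $u\ge2$,
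\[
 \Pr\big[\,|s(X)+\log p_\theta(X)|>u\,\big]\le\frac{\psi(u)+\varepsilon}{\alpha}+e^{-u}.
\]
\end{theorem}

\begin{proof}
The upper deviation is bounded by \eqref{eq:main}, since $p_\theta\le\D/\alpha$ as measures. The lower deviation occurs where $p_\theta<e^{-u}e^{-s}$, and this set has probability at most $e^{-u}\int e^{-s}d\lambda$.
\end{proof}

For instance, suppose that the cluster has i.i.d.\ coordinates, as in \cite{CFOF}, and that the log-density of one coordinate has finite positive variance. Fix $\alpha$ and $\kappa$, and take $\varepsilon=1/d$. By the central limit theorem, $\log p_\theta(X)$ fluctuates on the scale $\sqrt d$, while the error of $s$ is bounded in probability. So two random points of the cluster are ranked by $s$ as they are by $-\log p_\theta$, with probability tending to one. The equivalent score $e^s$ does not concentrate in the sense of \cite{CFOF}. The cluster may be a minority, and it may overlap the rest of the data.

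The next result makes no assumption that clusters exist.

\begin{theorem}\label{th:mix}
Let $m\ge1$, and let $s$ be the score of Theorem~\ref{th:main} with $\varepsilon=1/(m(R^2+1))$. With probability at least $1-\delta$, every mixture $p=\sum_{l=1}^m\pi_lp_{\theta_l}$ with $\theta_l\in\Theta$ satisfies
\[
 \E_{X\sim\D}\big[s(X)+\log p(X)\big]\le
 \begin{cases}C\kappa^2k\,m^{1/k}&\text{if the model is globally smooth and }k\ge2,\\
 C_\kappa\,m\log^2R&\text{if }k=1.\end{cases}
\]
\end{theorem}

\begin{proof}
We have $s(x)+\log p(x)\le\max_l\,(s(x)-f_x(\theta_l))$. This maximum is at most $R^2+1$, because $s(x)\le f_x(0)+1$ and $f_x$ is $R$-Lipschitz on $\Theta$. By \eqref{eq:main} and a union bound, its expectation is at most
\[
 2+\int_2^{R^2+1}\big(\min\{1,m\psi(u)\}+m\varepsilon\big)\,du .
\]
The term $m\varepsilon$ contributes at most $1$. For $k\ge2$ we have $m\psi(u)=(u_0/u)^k$ with $u_0=C\kappa^2km^{1/k}$, and $\int_0^\infty\min\{1,(u_0/u)^k\}\,du\le2u_0$. For $k=1$, integrate $C_\kappa m(\log u)/u$.
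\end{proof}

The cost here is polynomial in $N^k$, $m$ and $R$. In particular, for any $\D$ of polynomially bounded range in $\R^d$, the density $q\propto e^{-s}$ satisfies
\[
 \mathrm{KL}(\D\,\|\,q)\le\mathrm{KL}(\D\,\|\,p)+O(km^{1/k})
\]
for every mixture $p$ of $m$ unit-covariance Gaussians centered in that range. The error is $O(m^c)$ in polynomial time, for any fixed $c>0$, and $O(\log 2m)$ in quasi-polynomial time. The density $q$ is not itself an $m$-component mixture, so there is no conflict with \cite{Tosh}.

\subsection{On the cost of lighter tails}\label{sec:sq}

A \emph{statistical query algorithm} accesses $\D$ only by asking for expectations of $[0,1]$-valued functions, each answered within a stated tolerance. Estimating an expectation to tolerance $\tau$ takes in general about $\tau^{-2}$ samples.

We use the following theorem of Diakonikolas, Kane and Stewart \cite{DKS17}; see also \cite[Chapter 8]{DKbook}. Let $\nu$ be a density on $\R$ that has the same first $l$ moments as $\mathcal N(0,1)$ and finite $\chi^2$-divergence from it. For a unit vector $v$, let $\D_v$ have law $\nu$ along $v$ and be independently standard Gaussian on $v^\perp$. Then distinguishing $\mathcal N(0,I_d)$ from the laws $\D_v$ needs $2^{d^{\Omega(1)}}$ queries or a query of tolerance $O(d^{-(l+1)/8})$. The constants depend on $\nu$ and $l$.

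\begin{theorem}\label{th:sq}
For every integer $k\ge1$ and every $B\ge1$ there is $\varepsilon>0$ with the following property. Consider the model $\mathcal N(\theta,I_d)$, $\|\theta\|\le d$. Suppose that, for every $\D$ supported in the ball of radius $d$, a statistical query algorithm returns with probability at least $2/3$ a calibrated score satisfying \eqref{eq:main} with $\psi(u)=(B/u)^k$. Then it makes $2^{d^{\Omega(1)}}$ queries or a query of tolerance $O(d^{-k/4})$.
\end{theorem}

\begin{proof}
We use the moment-matching construction of \cite{DKS18}. Let $\phi$ be the standard normal density, $l=2k-1$, $\mu\ge3$ and $\alpha=c_k\mu^{-l}$, where $0<c_k\le1/2$ is small. Let $P$ be the polynomial of degree at most $l$ determined by
\[
 \int_{-1}^1y^iP(y)\,dy=\alpha\int_\R y^i\big(\phi(y)-\phi(y-\mu)\big)\,dy\qquad(0\le i\le l).
\]
The right sides are $O_k(\alpha\mu^l)$. Hence $|P|\le\phi(1)/2$ on $[-1,1]$ if $c_k$ is small enough. The function
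\[
 \nu=(1-\alpha)\phi+\alpha\phi(\cdot-\mu)+P\,\mathbf 1_{[-1,1]}
\]
is then a density with $\nu\ge\alpha\phi(\cdot-\mu)$. It matches $l$ moments and has finite $\chi^2$-divergence. Since $l<2k$, we can fix $\mu$ so large that $(4B/\mu^2)^k$ and $e^{-\mu^2/4}$ are both at most $\alpha/16$. Set $\varepsilon=\alpha/16$.

Run the algorithm on the unknown law, replacing points of norm greater than $d$ by $0$. This replacement changes probabilities by $o(1)$. Let $E=\{x:s(x)\le f_x(0)-\mu^2/4\}$. Under $\mathcal N(0,I_d)$, calibration gives $\Pr[E]\le e^{-\mu^2/4}\le\alpha/16$.

Under $\D_v$ we have $\ip xv\ge\mu$ with probability at least $\alpha/2$, and then $f_x(\mu v)\le f_x(0)-\mu^2/2$. Apply \eqref{eq:main} with $\theta=\mu v$ and $u=\mu^2/4$. It gives $\Pr[E]\ge3\alpha/8-o(1)$. One more query of constant tolerance therefore distinguishes the two cases, and the cited theorem applies.
\end{proof}

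\section{The DFOF algorithm}\label{sec:alg}

This section proves Theorem~\ref{th:main}. Section~\ref{sec:cells} introduces the convex sets from which the score is built, and Section~\ref{sec:select} shows how to find them. Section~\ref{sec:cover} contains the main step, which builds a score that meets prescribed thresholds. Section~\ref{sec:search} chooses the thresholds, and Section~\ref{sec:cost} passes from the sample to $\D$.

The sample is $x_1,\dots,x_n$, and we write $f_i$ for $f_{x_i}$. In the first three subsections $\gamma\in(0,1]$ is fixed, and
\[
 K=2/\gamma,\qquad \sigma_j=16\sqrt\kappa\;2^j\quad(j=0,1,\dots).
\]

\subsection{Cells and their complexity}\label{sec:cells}

An \emph{anchor} is a point of the grid $(2\sqrt{\kappa N})^{-1}\mathbb Z^N$ at distance at most $1/(4\sqrt\kappa)$ from $\Theta$. Rounding a point of $\Theta$ to the grid gives an anchor within that distance of it.

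A \emph{pseudo-measure} is a linear functional $L$ on the polynomials of degree at most $2k$ in a variable $h\in\R^N$, such that $L(P^2)\ge0$ whenever $\deg P\le k$. This is a semidefinite constraint of size $N^{O(k)}$. Evaluation at a point is a pseudo-measure, and so is zero. We write
\[
 M(L)=L\big(h^{\otimes k}(h^{\otimes k})^\top\big),\qquad
 Q[y]=(y^{\otimes k})^\top Q\,y^{\otimes k}
\]
for matrices $Q$ of order $N^k$. If $L(1)=1$, then
\begin{equation}\label{eq:jensen}
 \ip y{L(h)}^{2k}\le L\big(\ip yh^{2k}\big)=M(L)[y]\qquad(y\in\R^N).
\end{equation}
Indeed, $t^{2k}-t_0^{2k}-2kt_0^{2k-1}(t-t_0)$ is a nonnegative polynomial in the single variable $t$, hence a sum of squares. Substitute $t=\ip yh$ and $t_0=\ip y{L(h)}$, and apply $L$.

Let $g$ be a standard Gaussian vector in $\R^N$. Let $\Q_j$ be the convex set of positive semidefinite matrices $Q$ of order $N^k$ such that
\begin{equation}\label{eq:budget}
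 \tr Q\le\sigma_j^{2k},\qquad \E\,Q[g]\le(2k\sigma_j^2)^k,\qquad
 \sum_{l,l'}Q_{ll'}(Ae_l)(Ae_{l'})\preceq2I .
\end{equation}
The last constraint is imposed only when $A\ne0$, in which case $k=1$. Its left side equals $\E(AG)^2$ for $G\sim\mathcal N(0,Q)$.

If $\theta\in\Theta$, $a$ is an anchor and $v=\theta-a$, then
\begin{equation}\label{eq:rankone}
 \|v\|\le\sigma_j\quad\Longrightarrow\quad v^{\otimes k}(v^{\otimes k})^\top\in\Q_j .
\end{equation}
This holds because $\E\ip gv^{2k}\le(2k)^k\|v\|^{2k}$, and because $\|Av\|_\op\le5/4$ by \eqref{eq:A}.

\begin{definition}[Cell]
For an anchor $a$ and $Q\in2\Q_j$, let
\[
 Z(a,Q)=\Theta\cap\{a+L(h): L\text{ a pseudo-measure},\ L(1)=1,\ M(L)\preceq KQ\}.
\]
A \emph{cell of level $j$} is a nonempty set $\frac12\big(Z(a,Q)+Z(a',Q')\big)$, where $a,a'$ are anchors and $Q,Q'\in2\Q_j$.
\end{definition}

Cells are convex subsets of $\Theta$. A nonempty $Z(a,Q)$ is itself a cell, by convexity.

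We need three standard facts. Write $w(T)=\E\sup_{h\in T}\ip gh$ for the Gaussian width.
\begin{enumerate}
\item[(F1)] \emph{Sudakov's inequality} \cite[Section 7.4]{Vershynin}. An $r$-separated subset of $T$ has at most $\exp(Cw(T)^2/r^2)$ points.
\item[(F2)] \emph{Talagrand's comparison theorem} \cite[Section 8.6]{Vershynin}. Suppose that $\E e^{\ip\xi h}\le e^{\kappa\|h\|^2/2}$ for all $h$, that $0\in T$, and that $\|h\|\le r$ on $T$. Then, for all $t\ge0$,
\[
 \Pr\Big[\sup_{h\in T}\ip\xi h>C\sqrt\kappa\,(w(T)+rt)\Big]\le2e^{-t^2}.
\]
Integrating gives $\log\E\exp\sup_{h\in T}\ip\xi h\le C(1+\sqrt\kappa\,w(T)+\kappa r^2)$.
\item[(F3)] \emph{The matrix Khintchine inequality} (see \cite{Tropp}). A centered Gaussian symmetric matrix $Y$ satisfies $\E\tr Y^{2p}\le(2p)^p\tr\big((\E Y^2)^p\big)$ for all integers $p\ge1$.
\end{enumerate}

\begin{theorem}\label{th:cell}
Every cell $Z$ of level $j$ satisfies $\comp(Z)\le4^j+\Lambda$, where
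\[
 \Lambda=\begin{cases}C\kappa^2kK^{1/k}&\text{if the model is globally smooth,}\\
 C_\kappa K\log(2K)&\text{otherwise.}\end{cases}
\]
\end{theorem}

The first case follows the covering method of \cite{OpperHaussler,Mourtada}. The second uses a Gaussian change of measure, as in \cite{KakadeNg}.

\begin{proof}
\emph{Globally smooth models.} By \eqref{eq:jensen}, every $z\in Z(a,Q)$ satisfies $\ip g{z-a}\le(KQ[g])^{1/(2k)}$. Gaussian width is translation invariant and additive under Minkowski sums. So Jensen's inequality and \eqref{eq:budget} give
\[
 w(Z)\le W:=\sqrt{2k}\,(2K)^{1/(2k)}\sigma_j .
\]
Put $r^2=W/\sqrt\kappa$. By (F1), $Z$ is covered by at most $\exp(C\sqrt\kappa\,W)$ balls of radius $r$ with centers in $Z$.

Fix a center $z$, and let $T$ be the set of $h\in Z-z$ with $\|h\|\le r$. Let $\xi=-\nabla f_X(z)$, where $X$ has density $p_z$. By \eqref{eq:smooth}, for every $h\in\R^N$,
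\[
 \E e^{\ip\xi h}=\int e^{-f_x(z)-\ip{\nabla f_x(z)}h}\,d\lambda
 \le e^{\kappa\|h\|^2/2}\int p_{z+h}\,d\lambda=e^{\kappa\|h\|^2/2}.
\]
By \eqref{eq:convex} and (F2),
\[
 \int\sup_{h\in T}p_{z+h}\,d\lambda\le\E\exp\sup_{h\in T}\ip\xi h\le\exp\big(C(1+\sqrt\kappa\,W)\big).
\]
Summing over the centers yields
\[
 \comp(Z)\le C(1+\sqrt\kappa\,W)\le C\kappa\sqrt k\,K^{1/(2k)}\,2^j\le4^j+C\kappa^2kK^{1/k}.
\]

\emph{Other models.} Now $k=1$. Let $\bar a$ and $\bar Q$ be the averages of the two anchors and of the two matrices that define $Z$. Then $\bar Q\in2\Q_j$. By \eqref{eq:jensen} and convexity of the square,
\begin{equation}\label{eq:ell}
 (z-\bar a)(z-\bar a)^\top\preceq K\bar Q\qquad(z\in Z).
\end{equation}
Let $G\sim\mathcal N(0,\bar Q)$. From \eqref{eq:A} and \eqref{eq:budget} we have $\E\|G\|^2\le2\sigma_j^2$, $\E(AG)^2\preceq4I$ and $\tr\E(AG)^2\le2\kappa\sigma_j^2$. Hence (F3) gives $\E\|AG\|_\op^{2p}\le(8p)^p\kappa\sigma_j^2$. With $p=\lceil\log(\kappa\sigma_j^2)\rceil$ we obtain $\E\|AG\|_\op^2\le8ep\le C_\kappa(j+1)$.

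By Markov's inequality, we can therefore choose $\tau>0$ with $\tau^{-2}\le C_\kappa(j+1)$ so that, with probability at least $3/4$,
\[
 \|A(\tau G)\|_\op\le1/\kappa\qquad\text{and}\qquad\kappa\|\tau G\|^2\le4^j .
\]
Fix $x$ and $z\in Z$. The event above is invariant under $G\mapsto-G$. So with probability at least $3/8$ it holds together with $\ip{\nabla f_x(z)}G\le0$. By \eqref{eq:smooth}, the set
\[
 E=\{\theta\in\Theta^+:f_x(\theta)\le f_x(z)+4^j/2\}
\]
has measure at least $3/8$ under $P_z=\mathcal N(z,\tau^2\bar Q)$.

Let $P=\mathcal N(\bar a,\tau^2\bar Q)$, which does not depend on $x$ or $z$. By \eqref{eq:ell}, $z-\bar a=\bar Q^{1/2}y$ for some $y$ with $\|y\|^2\le K$. Thus $P_z$ has a density with respect to $P$, and $\int(dP_z/dP)^2\,dP\le e^{K/\tau^2}$. The Cauchy--Schwarz inequality gives $P(E)\ge e^{-K/\tau^2}/8$. Consequently
\[
 p_z(x)\le8\,e^{K/\tau^2+4^j/2}\int_{\Theta^+}p_\theta(x)\,dP(\theta).
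\]
Take the supremum over $z$ and integrate over $x$. This gives
\[
 \comp(Z)\le\log8+4^j/2+C_\kappa K(j+1).
\]
If $2^j\ge2C_\kappa K$, the last term is at most $4^j/2$. Otherwise $j<\log_2(2C_\kappa K)$, and the term is absorbed in $\Lambda$.
\end{proof}

\subsection{Selecting cells}\label{sec:select}

The procedure \textsc{Select} receives a level $j$, a list of anchors, a set $I\subseteq\{1,\dots,n\}$, and compact convex sets $F_i\subseteq\Theta$ for $i\in I$. It discards the indices with $F_i=\emptyset$. For each anchor $a$ in the list it considers the following convex program, in a matrix $Q$ and pseudo-measures $L_i$:
\begin{equation}\label{eq:program}
 \begin{aligned}
 \text{maximize }\ &\sum_{i\in I}L_i(1)\\
 \text{subject to }\ &Q\in\Q_j,\quad L_i(1)\le1,\quad M(L_i)\preceq Q,\quad L_i(h)\in L_i(1)\,(F_i-a)\quad(i\in I).
 \end{aligned}
\end{equation}
As long as some anchor has value at least $\gamma n$, the procedure takes an optimal solution for it and does the following.
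\begin{enumerate}
\item It rounds the entries of $Q$ to multiples of $\zeta=1/(2\kappa N^{2k})$ and adds $N^k\zeta$ to each diagonal entry, obtaining $\widehat Q$. It records $Z(a,\widehat Q)$.
\item It \emph{selects} each $i\in I$ with $L_i(1)\ge\gamma/2$, gives it the \emph{witness} $a+L_i(h)/L_i(1)$, and removes it from $I$.
\end{enumerate}

\begin{lemma}\label{lem:select}
\textsc{Select} records at most $K$ sets, all of them cells of level $j$. The witness of a selected index $i$ lies in $F_i$ and in a recorded cell. If $\theta\in\Theta$ is within $\sigma_j$ of an anchor in the list, then fewer than $\gamma n$ unselected indices have $\theta\in F_i$.
\end{lemma}

\begin{proof}
The matrix $\widehat Q-Q$ is positive semidefinite, with operator norm at most $2N^k\zeta=1/(\kappa N^k)$. It satisfies \eqref{eq:budget}, since $\sigma_j\ge1$, $\E\|g\|^{2k}\le(2kN)^k$ and $\|\sum_l(Ae_l)^2\|_\op\le\kappa N$. So $Q\preceq\widehat Q\in2\Q_j$.

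The indices with $L_i(1)<\gamma/2$ contribute at most $\gamma n/2$ to the objective. Each iteration thus selects at least $\gamma n/2$ indices, and there are at most $K$ iterations. For a selected index, $L=L_i/L_i(1)$ has $L(1)=1$ and $M(L)\preceq K\widehat Q$. Hence the witness lies in $F_i\cap Z(a,\widehat Q)$.

Finally, let $v=\theta-a$ have norm at most $\sigma_j$. At termination, take $Q=v^{\otimes k}(v^{\otimes k})^\top$. Let $L_i$ be evaluation at $v$ if $\theta\in F_i$, and zero otherwise. This solution is feasible by \eqref{eq:rankone}, so its value is less than $\gamma n$.
\end{proof}

\subsection{Meeting prescribed thresholds}\label{sec:cover}

The procedure \textsc{Cover} receives thresholds $t_1,\dots,t_n$. Put
\[
 F_i=\{\theta\in\Theta:f_i(\theta)\le t_i\},\qquad b(\gamma)=\Lambda+2\log K+2,
\]
and let $J\ge0$ be the least integer with $\sigma_J\ge R$. The procedure starts from the list consisting of the anchor $0$. For $j=J,J-1,\dots,1$ it performs four steps.
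\begin{enumerate}
\item Run \textsc{Select} at level $j$ on all indices, with the sets $F_i$. Let $I_j$ be the selected indices and $\mu_i$ their witnesses.
\item Run \textsc{Select} at level $j$ on $I_j$, with the same anchors and the sets
\[
 F_i'=\big\{\theta\in F_i: f_i(\mu_i)+\ip{\nabla f_i(\mu_i)}{\theta-\mu_i}\le t_i-\sigma_j^2/32\big\}.
\]
Let $I_j'$ be the selected indices and $\nu_i$ their witnesses.
\item For each $Z$ recorded in step 1 and each $Z'$ recorded in step 2, add the cell $(Z+Z')/2$ to the score, with penalty $2\cdot4^j+b(\gamma)$.
\item Replace the list of anchors by the points $\mu_i$, $i\in I_j$, rounded to the grid.
\end{enumerate}
At level $0$ it performs step 1 only, and adds the recorded cells to the score with penalty $b(\gamma)$. A score with no cells is $+\infty$.

\begin{theorem}\label{th:cover}
The score $s'$ returned by \textsc{Cover} has weight at most one. For every $\theta\in\Theta$,
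\[
 \#\{i:f_i(\theta)\le t_i\ \text{ and }\ s'(x_i)>t_i+b(\gamma)\}<2\gamma n .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:cell} and Lemma~\ref{lem:select}, the weight is at most
\[
 e^{\Lambda-b(\gamma)}\Big(Ke+K^2\sum_{j\ge1}e^{-4^j}\Big)\le3K^2e^{\Lambda-b(\gamma)}<1 .
\]

Call $i$ \emph{covered} if $s'(x_i)\le t_i+b(\gamma)$. Every index in $I_0$ is covered, since its witness lies in $F_i$ and in a cell of penalty $b(\gamma)$.

We show that every $i\in I_j'$ is also covered. Let $z=(\mu_i+\nu_i)/2$ and $\Delta=\|\mu_i-\nu_i\|^2/8$. Both witnesses lie in $F_i$, so \eqref{eq:convex} gives
\[
 f_i(z)\le t_i-\Delta .
\]
Since $f_i(\mu_i)\le t_i$ and $\nu_i\in F_i'$, inequality \eqref{eq:smooth} gives
\[
 f_i(z)\le f_i(\mu_i)+\tfrac12\ip{\nabla f_i(\mu_i)}{\nu_i-\mu_i}+\kappa\Delta\le t_i-\sigma_j^2/64+\kappa\Delta .
\]
Adding $\kappa$ times the first bound to the second eliminates $\Delta$:
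\begin{equation}\label{eq:surplus}
 f_i(z)\le t_i-\frac{\sigma_j^2}{64(\kappa+1)}\le t_i-\frac{\sigma_j^2}{128\kappa}=t_i-2\cdot4^j .
\end{equation}
The point $z$ lies in a cell added in step 3. The surplus in \eqref{eq:surplus} cancels the term $2\cdot4^j$ in its penalty, so $i$ is covered.

Now suppose, for a contradiction, that some $\theta\in\Theta$ belongs to $F_i$ for at least $2\gamma n$ uncovered indices. We claim that at the start of each level $j$, some anchor in the list is within $\sigma_j$ of $\theta$. This is true for $j=J$. Assume it for some $j\ge1$.

By Lemma~\ref{lem:select}, fewer than $\gamma n$ of those uncovered indices lie outside $I_j$. None lies in $I_j'$. So, by the lemma again, fewer than $\gamma n$ of them lie in $I_j$ and have $\theta\in F_i'$. Hence some $i\in I_j$ has $\theta\in F_i\setminus F_i'$. For this index, \eqref{eq:convex} gives
\[
 t_i\ge f_i(\theta)>t_i-\sigma_j^2/32+\tfrac12\|\theta-\mu_i\|^2 .
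\]
Thus $\|\theta-\mu_i\|<\sigma_j/4$. Rounding moves $\mu_i$ by at most $1/4$, so the new list has an anchor within $\sigma_j/2=\sigma_{j-1}$ of $\theta$. This proves the claim.

At level $0$, Lemma~\ref{lem:select} now shows that fewer than $\gamma n$ indices with $\theta\in F_i$ lie outside $I_0$. All indices in $I_0$ are covered, which is a contradiction.
\end{proof}

The exceptional indices do not accumulate over the levels, because a single witness near $\theta$ is enough to continue. This is why the bound does not depend on $J$.

\subsection{Choosing the thresholds}\label{sec:search}

We would like to take $t_i=f_i(\theta)$, but $\theta$ is unknown and the score must serve every $\theta$ at once. We therefore run a bisection for all points in parallel.

Since $\log K\le kK^{1/k}$, the nonincreasing function $b(\gamma)$ is at most $C\kappa^2k\gamma^{-1/k}$ in the globally smooth case, and at most $C_\kappa\gamma^{-1}\log(4/\gamma)$ otherwise. With these same constants, taken to be at least one, put
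\[
 \psi_0(u)=(8C\kappa^2k/u)^k\qquad\text{or}\qquad\psi_0(u)=8C_\kappa(\log u)/u,
\]
respectively. Call $u$ \emph{admissible} if $u\ge32$ and $\psi_0(u)\le1$. For admissible $u$ we have $b(\psi_0(u))\le u/8$, and every larger number is also admissible.

Let $\ell_r=(4/3)^r$, and let $T$ be the least integer with $\ell_T\ge R^2+1$. The DFOF algorithm starts with the score $s(x)=f_x(0)+1$, given by the set $\{0\}$ with penalty $1$, and with the numbers $U_i=s(x_i)$. For $r=T,T-1,\dots$, as long as $\ell_r$ is admissible, it performs the following round.
\begin{enumerate}
\item Run \textsc{Cover} with $\gamma_r=\max\{\psi_0(\ell_r),\varepsilon/(4T)\}$ and $t_i=U_i-\ell_r/2$, obtaining $s_r$.
\item Replace $s$ by $\min\{s,\,s_r+\ell_r/8\}$.
\item For every $i$ with $s_r(x_i)\le t_i+b(\gamma_r)$, decrease $U_i$ by $\ell_r/4$.
\end{enumerate}

\begin{theorem}\label{th:sample}
The final score $s$ has weight at most one. For every $\theta\in\Theta$ and every admissible $u$,
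\[
 \tfrac1n\#\{i:s(x_i)>f_i(\theta)+u\}\le C\psi_0(u)+\varepsilon/2 .
\]
\end{theorem}

\begin{proof}
The weight is at most $e^{-1}+\sum_{\ell_r\ge32}e^{-\ell_r/8}<1$. The inequality $s(x_i)\le U_i$ is preserved by each round, because $b(\gamma_r)\le\ell_r/8$.

Fix $\theta$. Let $E_r$ be the set of indices with $f_i(\theta)<U_i-\ell_r$ just before round $r$, or equivalently just after round $r+1$. Then $E_T$ is empty, since $f_i(\theta)\ge f_i(0)-R^2$.

Consider round $r$, and recall that $\ell_{r-1}=3\ell_r/4$. If $U_i$ is decreased, the new value of $U_i-\ell_{r-1}$ equals the old value of $U_i-\ell_r$. Such an index lies in $E_{r-1}$ only if it lies in $E_r$. If $U_i$ is not decreased and $i\in E_{r-1}$, then $f_i(\theta)<t_i$ and $s_r(x_i)>t_i+b(\gamma_r)$. By Theorem~\ref{th:cover} there are fewer than $2\gamma_rn$ such indices. Summing over the rounds,
\[
 \frac{|E_{r-1}|}{n}\le2\sum_{r'=r}^T\gamma_{r'}\le C\psi_0(\ell_r)+\varepsilon/2 .
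\]

Given an admissible $u$, choose $r$ with $\ell_{r-1}\le u<\ell_r$. If $r>T$, no sample point has regret greater than $u$. Otherwise round $r$ was performed. The score only decreases afterwards, so every index with final regret greater than $u$ lies in $E_{r-1}$. Since $\psi_0(\ell_r)\le\psi_0(u)$, the bound follows.
\end{proof}

\subsection{Sample size and running time}\label{sec:cost}

Small regret on the sample alone could be obtained by memorizing it. The score above generalizes because the length of its description does not depend on $n$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The score is calibrated by Theorem~\ref{th:sample}, and it is at most $f_x(0)+1$ by construction.

We have $T,J=O(\log R)$, and $K\le8T/\varepsilon$ in every round. The score is therefore determined by at most $T(J+1)(8T/\varepsilon)^2$ tuples $(r,j,a,\widehat Q,a',\widehat Q')$. The anchors are grid points of norm at most $R+1$. The entries of the matrices are multiples of $\zeta$, bounded by $2\sigma_J^{2k}$. Hence $s$ belongs to a finite family $\mathcal S$, independent of the sample and of $n$, with $\log|\mathcal S|$ polynomial in $N^k$, $\kappa$, $\log R$ and $1/\varepsilon$.

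Let $\Theta'\subseteq\Theta$ be a $(1/R)$-net with at most $(3R^2)^N$ points. Consider the events
\[
 \{x:s(x)>f_x(\theta')+v\},\qquad s\in\mathcal S,\quad\theta'\in\Theta',\quad v\in\mathbb Z\cap[0,R^2+1].
\]
By Hoeffding's inequality and a union bound, a sample of the stated polynomial size estimates all their probabilities within $\varepsilon/2$, with probability at least $1-\delta$. Assume that it does.

Given $\theta\in\Theta$ and $u\ge2$, let $\theta'$ be the nearest point of the net and put $v=\lfloor u\rfloor-1$. Regret greater than $u$ against $\theta$ implies regret greater than $v$ against $\theta'$. If $v>R^2+1$, the latter has probability zero. If $v\le R^2+1$ is admissible, then $v\ge u/2$, and Theorem~\ref{th:sample} bounds its probability by
\[
 C\psi_0(v)+\varepsilon\le\psi(u)+\varepsilon,
\]
provided the constant in $\psi$ is large enough. If $v$ is not admissible, a large enough constant makes $\psi(u)\ge1$. This proves \eqref{eq:main}.

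The algorithm calls \textsc{Select} at most $2T(J+1)$ times. Each call has at most $n$ anchors, so it solves at most $(K+1)n$ programs \eqref{eq:program}, each with $nN^{O(k)}$ variables. Evaluating the score takes one convex program with $N^{O(k)}$ variables for each cell. All these costs are polynomial in the stated quantities.
\end{proof}

\section{Conclusions}\label{sec:end}

For every well-conditioned family of models, one efficiently computable outlier score comes within an additive constant of each model's ideal score on most of the data. The constant does not depend on the dimension, and the data may have any distribution. For globally smooth families, the relation between the tail of the regret and the exponent of the running time matches a statistical query lower bound, up to a constant factor in the exponent.

Unlike CFOF, the score needs a benchmark family, and its cost is polynomial rather than linear. We have not tested it experimentally. It would be useful to know whether the case $k=1$ can be solved in nearly linear time. We also leave open whether the tails $O(k/u)^k$ extend to the models that are not globally smooth, and how the regret must depend on $\kappa$.

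\end{document}
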